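# Graph Matching on Correlated Random Graphs in Optimal Time Θ(n log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph matching and graph similarity for correlated Erdős–Rényi graphs with average degree of order $n^\delta$ and arbitrarily small constant correlation. For small $\delta$, Barak, Chou, Lei, Schramm and Sheng gave a polynomial time test and a quasi-polynomial time recovery algorithm. Ding and Li later achieved recovery in polynomial time, with an exponent that diverges as the correlation tends to zero. For every $\delta<1/7$ and every constant correlation, we test in time $O(n)$ and recover the permutation exactly, without seeds, in time $O(n\log n)$. Both algorithms read only a polynomially small fraction of the edges. We also prove that exact recovery requires reading $\Omega(n\log n)$ entries of the adjacency arrays, so the recovery time is optimal up to a constant factor. The main tool is a single rooted pattern with many vertices but few copies, which lets us guess many seeds for roughly the price of one.

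## 1 Introduction

The *graph matching* problem asks for the correspondence between the vertices of two similar graphs. The *graph similarity* problem asks whether the graphs are similar at all. Both arise in de-anonymization, computational biology and pattern recognition, and both are hard in the worst case.

We work in the *correlated Erdős–Rényi model* of Pedarsani and Grossglauser [16]. Draw a base graph from $\mathbb G(n,p)$. Form two subgraphs of it independently, each keeping every edge with probability $\gamma$. The first is $G_0$. The second, relabeled by a uniformly random permutation $\pi$, is $G_1$. Following [1], we call this distribution $\mathcal D_{\rm struct}(n,p;\gamma)$, and we write $\mathcal D_{\rm null}(n,p;\gamma)$ for two independent samples of $\mathbb G(n,\gamma p)$. There are two tasks.

**Graph similarity: hypothesis testing.** Decide whether $(G_0,G_1)$ came from $\mathcal D_{\rm struct}$ or from $\mathcal D_{\rm null}$.

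**Graph matching: recovery.** Given $(G_0,G_1)$ from $\mathcal D_{\rm struct}$, output $\pi$.

The parameters are known, and the graphs are given as adjacency arrays. Reading a degree or an array cell takes unit time, as do arithmetic operations and drawing a random number. Our algorithms work for any ordering of the arrays.

### 1.1 Our contributions

Throughout, $\delta\in(0,1)$ is fixed, $n$ is large, logarithms are natural, and
$$p=n^{\delta-1},\qquad (\log n)^{-\delta/100}\le\gamma\le1 .$$
This includes every constant $\gamma>0$. Implicit constants depend only on $\delta$.

**Theorem 1.1** (Hypothesis testing). *Let $\delta<1/7$ and fix $\epsilon\in(0,1)$. A randomized algorithm running in time $O(\gamma^{-4}n\sqrt{\log(2/\epsilon)})$ distinguishes $\mathcal D_{\rm struct}$ from $\mathcal D_{\rm null}$ with error probability at most $\epsilon$.*

**Theorem 1.2** (Recovery). *Let $\delta<1/7$. A randomized algorithm running in time $O(\gamma^{-C}n\log n)$, where $C=C(\delta)$, outputs $\pi$ with probability $1-o(1)$ under $\mathcal D_{\rm struct}$.*

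**Theorem 1.3** (Optimality). *Let $\delta<1/5$, and let the adjacency arrays be ordered independently and uniformly at random. Any algorithm that is given all degrees and adaptively reads at most $\frac{\delta}{40}n\log n$ cells outputs $\pi$ with probability $o(1)$ under $\mathcal D_{\rm struct}$.*

Thus, for $\delta<1/7$ and constant $\gamma$, exact recovery has complexity $\Theta(n\log n)$, while the input has size $\Theta(n^{1+\delta})$. The lower bound holds even for $\gamma=1$. So any constant level of noise makes the problem only a constant factor harder than finding the isomorphism between two copies of one random graph.

The method also covers all larger $\delta$, with an exponent independent of $\gamma$.

**Theorem 1.4** (Denser graphs). *Testing and recovery can both be solved with probability $1-o(1)$ in time*

- *$n^{\delta\lceil1/\delta\rceil+o(1)}$ for $1/7\le\delta<1/5$, which is still sublinear in the input size;*
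- *$n^{1+2\delta+o(1)}$ for $1/5\le\delta\le1/2$;*
- *$n^{3+1/(1-\delta)+o(1)}$ for $1/2<\delta<1$.*

| Paper | Degree | Correlation | Recovery time |
|---|---|---|---|
| Barak et al. [1] | $n^\delta$, $\delta\le\frac1{153}$ or $\delta\ge\frac23$ | any constant | $n^{O(\log n)}$ |
| Mao, Wu, Xu, Yu [14] | sparse or dense | above Otter's threshold | $n^{C(\gamma)}$ |
| Cheng, Wang, Ying [2] | polylogarithmic | above Otter's threshold | $n^{2+o(1)}$ |
| Ding, Li [5] | $n^{\delta+o(1)}$ | any constant | $n^{C(\gamma,\delta)}$ |
| **This paper** | $n^\delta$, $\delta<\frac17$ | any constant | $\Theta(n\log n)$ |
| **This paper** | $n^\delta$, $\delta<1$ | any constant | $n^{C(\delta)}$ |

Table 1: Exact recovery without seeds at constant correlation.

**Remark 1.5.** We claim optimality only for Theorem 1.2 with constant $\gamma$. Our results do not address degree $n^{o(1)}$ or constant $p$.

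### 1.2 Related work

Cullina and Kiyavash [3] determined when exact recovery is information-theoretically possible. Barak et al. [1] gave the first efficient test and the first quasi-polynomial recovery algorithm at arbitrary constant correlation, using a large family of rare subgraphs.

Mao, Wu, Xu and Yu [13, 14] obtained polynomial time algorithms by counting trees. These work above *Otter's threshold*, that is, when the squared correlation exceeds Otter's constant, approximately $0.338$. For subpolynomial degrees, time $n^{2+o(1)}$ is known for $\gamma$ close to $1$ [12], and above Otter's threshold when the degree is polylogarithmic [2].

The closest result is that of Ding and Li [5]. They enumerate the images of a constant number of seed vertices, and this number grows as the correlation decreases. A recent algorithm for geometric graphs [8] does the same. Ding and Li suggested, on the basis of low-degree lower bounds [4], that the exponent of the running time has to diverge as the correlation vanishes. Our theorems show that it need not when $0<\delta<1$. This does not conflict with [4], since our statistics are not polynomials of bounded degree.

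Several of our ingredients have precedents. Tuning the density of a pattern with paths of two lengths appears in [1], and balancing a graph by spreading its edges evenly is classical [18]. Listing a pattern through subpatterns with few copies is the approach to average-case subgraph isomorphism in [11, 17]. Our last step is a sorting-based variant of the seeded algorithm of Mossel and Xu [15]. The analysis uses the moment method of [10] and a read-two tail bound in the style of [7].

## 2 Approaches and Techniques

**Warm-up: guessing seeds.** Suppose we are given $2k$ vertices of $G_0$ and a guess for their partners in $G_1$. Split the vertices into two halves, and count short paths between each vertex of the first half and each vertex of the second. This gives $k^2$ numbers in each graph. If the guess is right, corresponding numbers have correlation $\gamma^{O(1)}$. We can therefore hope to check the guess with error probability $\exp(-\gamma^{O(1)}k^2)$, which is negligible for $k\approx(\log n)^{3/4}$. The obstacle is that there are about $n^{2k}$ guesses.

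### 2.1 The "fan" approach

We let the graph choose the $2k$ vertices. We construct a rooted pattern, the *fan*, whose root is adjacent to $2k$ *terminals*. Every vertex is the root of a fan that survives in both graphs. Yet, for $\delta\le1/2$, every vertex is the root of only $n^{\delta+o(1)}$ fans. Trying all fans at $u$ against all fans at $w$ then decides whether $\pi(u)=w$, in time $n^{1/2+O(\delta)}$.

We can afford few such tests. A birthday argument among the vertices on 4-cycles gives one true pair. A random walk turns this pair into uniformly random seeds. Finally, $O(\log n)$ rounds of cost $O(n)$ match all vertices. The lower bound shows that this coupon-collector logarithm is unavoidable.

**Notation.** Put
$$d=n^\delta,\quad h=\lceil1/\delta\rceil-1,\quad \eta=1-h\delta\in(0,\delta],\quad r=\lceil h/2\rceil,\quad s=\lfloor h/2\rfloor,\quad k=\lceil(\log n)^{3/4}\rceil .$$
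Thus $d^h=n^{1-\eta}$ and $d^{h+1}\ge n$.

In the analysis we relabel $G_1$ so that $\pi$ is the identity. We write $G_\cup=G_0\cup G_1$ and $G_\cap=G_0\cap G_1$. The *type* of a vertex pair records which of $G_0,G_1$ contain it. Under both distributions the types are i.i.d., and $G_\cup$ has edge probability at most $2p$. Under $\mathcal D_{\rm struct}$ we have $G_\cap\sim\mathbb G(n,\gamma^2p)$.

A *copy* of a pattern is an injective homomorphism from it. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$, uniformly in all fixed choices. Running times are proved on events of probability $1-o(1)$, and become worst-case bounds by aborting.

### 2.2 Constructing the fan

Let $\Lambda=\log^4n$, $p_*=\gamma^2p/\Lambda$ and $d_*=np_*$. Define
$$\beta=\begin{cases}\log n/\log d_*&\text{if }\delta\le1/2,\\ \log n/\log(1/p_*)&\text{if }\delta>1/2,\end{cases}\qquad \ell_i=\lfloor i\beta\rfloor-\lfloor(i-1)\beta\rfloor-1 .$$
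Then $2<\beta=O(1)$ and $1\le\ell_i\le\lfloor\beta\rfloor$. The fan $H$ has a root $o$ adjacent to terminals $t_1,\dots,t_{2k}$. For each $1\le i<2k$ we add the following.

- If $\delta\le1/2$, join $t_i$ to $t_{i+1}$ by a path with $\ell_i$ edges and new internal vertices.
- If $\delta>1/2$, join $t_{i+1}$ by edges to the $\min(\ell_i,i)$ terminals immediately before it.

So $H$ has $O(k)$ vertices and edges, and every vertex other than $o$ has degree $O(1)$. The *prefix* $H_j$ is the part built on $o,t_1,\dots,t_j$. Put $L=d$ if $\delta\le1/2$, and $L=n^{(1+1/(1-\delta))/2}$ otherwise.

**Theorem 2.1** (Properties of the fan). *The following hold w.o.p., the first under $\mathcal D_{\rm struct}$ and the others under both distributions.*

1. *(Existence) Every vertex is the root of a copy of $H$ in $G_\cap$.*
2. *(Scarcity) Every vertex is the root of at most $Ln^{o(1)}$ copies of each prefix in $G_\cup$.*
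3. *(Separation) For every copy $\phi$ of $H$ in $G_\cup$, every vertex other than $\phi(o)$ has at most $\sqrt k$ $G_\cup$-neighbors in the image of $\phi$.*

*Moreover, the total number of copies of $H$ in $G_\cup$ has second moment $n^{O(1)}$.*

The proof is in Appendix B.

## 3 Algorithm for Hypothesis Testing

Set
$$\lambda=d^hp\ge1,\qquad M=(\log n)^{1/10},\qquad \sigma=\gamma^{2h+2}.$$
Since $2h+2\le4/\delta$, we have $\sigma\ge(\log n)^{-1/25}$. Let $\rho_i=r$ for $i\le k$ and $\rho_i=s$ for $k<i\le2k$.

Let $\phi$ be a copy of $H$ in $G_b$. Delete the edges of this copy, and take the ball of radius $\rho_i$ around each $\phi(t_i)$ in what remains. Let $S_i$ consist of the vertices at distance exactly $\rho_i$ from $\phi(t_i)$ that lie in none of the other $2k-1$ balls. The sets $S_i$ are disjoint.

For $i\le k<j$, let $P_{ij}$ be the set of unordered pairs with one end in $S_i$ and the other in $S_j$. Define
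$$Y_{ij}=\frac1{\sqrt\lambda}\sum_{e\in P_{ij}}\big(\mathbf 1[e\in G_b]-\gamma p\big),\qquad Z_{ij}=\max(-M,\min(M,Y_{ij})).$$
The *signature* of $\phi$ is the vector $Z^b(\phi)=(Z_{ij})\in\mathbb R^{k^2}$. The *profile* of a vertex of $G_b$ is the list of signatures of all copies of $H$ rooted there.

---
**Algorithm 1** VERTEXTEST$(u,w)$

1. Compute the profiles of $u$ in $G_0$ and of $w$ in $G_1$.
2. Accept if and only if they contain signatures with $\langle Z^0(\phi_0),Z^1(\phi_1)\rangle\ge\sigma k^2/2$.
---

**Theorem 3.1.** *The following hold w.o.p.*

1. *Under $\mathcal D_{\rm struct}$, VERTEXTEST accepts exactly the $n$ pairs $(u,\pi(u))$. Under $\mathcal D_{\rm null}$ it accepts no pair.*
2. *Any two profiles can be compared in time $L^2n^{o(1)}$. Any profile can be computed in time $d^{s+2+o(1)}$ if $\delta\le1/2$, and in time $Ln^{1+o(1)}$ from the adjacency matrix if $\delta>1/2$.*

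The proof is in Appendix C. To test, it is now enough to look for one accepted pair. Assume $\delta\le1/2$, and let $1\le\kappa\le\log n$.

---
**Algorithm 2** HYPOTHESISTESTING$(\kappa)$

1. Choose candidates in each graph independently.
   - If $\delta<1/5$, sample each vertex with probability $\kappa/(\gamma^2d)^2$, and keep the sampled vertices that lie on a 4-cycle.
   - Otherwise, keep each vertex with probability $\kappa/\sqrt n$.
2. Compute each candidate's profile once. Apply VERTEXTEST to all pairs of candidates, one from each graph.
3. If some pair is accepted, output "$\mathcal D_{\rm struct}$" together with that pair. Otherwise output "$\mathcal D_{\rm null}$".
---

Put $T_\delta=d^{s+4}$ for $\delta<1/5$, and $T_\delta=nd^2$ for $1/5\le\delta\le1/2$.

**Lemma 3.2.** *Algorithm 2 runs in time $O(\kappa\gamma^{-4}n)+T_\delta n^{o(1)}$. Under $\mathcal D_{\rm null}$ it errs with probability $o(1)$. Under $\mathcal D_{\rm struct}$ it outputs a true pair with probability at least $1-e^{-\kappa^2/3}-o(1)$.*

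This lemma and those of the next section are proved in Appendix D.

*Proof of Theorem 1.1.* If $\delta<1/7$, then $h\ge7$ and $r\ge4$. Hence $T_\delta\le d^{s+r}=n^{1-\eta}$. Take $\kappa=\sqrt{3\log(2/\epsilon)}$. ∎

## 4 Algorithm for Recovery

We continue to assume $\delta\le1/2$. Let $m=\lceil n^\eta\rceil$, $\tau=\lceil4/\eta\rceil$ and $R=\lceil C_0\gamma^{-2h\tau}\log n\rceil$, where $C_0=C_0(\delta)$ is sufficiently large.

---
**Algorithm 3** RECOVERY

1. Find one true pair.
2. From it, generate $R$ batches of $m$ random true pairs.
3. Run one boosting round on each batch, and output all matches found.
---

**Step 1: A first pair.** Run Algorithm 2 with $\kappa=\log n$.

**Step 2: Random seeds.** From a pair $(u,w)$, take a step as follows. Choose $i$ uniformly from $\{1,\dots,\lceil6d\rceil\}$. If $u$ has an $i$th neighbor $u'$ in $G_0$, run VERTEXTEST$(u',w')$ for every neighbor $w'$ of $w$ in $G_1$, and move to the accepted pair if there is one. In all other cases stay at $(u,w)$. Each seed is the endpoint of an independent walk of $\lceil\log^2n\rceil$ steps from the first pair.

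**Lemma 4.1** (Random seeds). *W.o.p. over the graphs, the walk from any true pair takes time $d^{s+3+o(1)}$ and ends at a true pair. The law of this pair is within total variation distance $n^{-\omega(1)}$ of uniform.*

**Step 3: Boosting.** Given a batch $(u_i,w_i)_{i\le m}$, label each $u\in V(G_0)$ by $\{i:\operatorname{dist}_{G_0}(u,u_i)\le h\}$. Label the vertices of $G_1$ in the same way, using the $w_i$. Match $u$ to $w$ whenever their labels are equal and have size exactly $\tau$.

**Lemma 4.2** (Boosting). *If the seeds are independent uniform true pairs, then with probability $1-o(1)$ the $R$ rounds take time $O(Rn)$ and output exactly the pairs $(u,\pi(u))$.*

*Proof of Theorems 1.2 and 1.4.* For $\delta\le1/2$, correctness follows from Lemmas 3.2, 4.1 and 4.2, by coupling the seeds with uniform ones. Step 2 costs $n^{\eta+o(1)}d^{s+3}$. This is at most $T_\delta n^{o(1)}$, because $n^\eta\le d$ and $n^\eta d^{s+3}=nd^{3-r}\le nd^2$. The total time is therefore
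$$O(\gamma^{-C}n\log n)+T_\delta n^{o(1)}.$$
For $\delta<1/7$ the second term is $o(n)$. For $1/7\le\delta<1/5$ we have $r=3$, so $T_\delta=d^{h+1}=n^{\delta\lceil1/\delta\rceil}$. For $1/5\le\delta\le1/2$ we have $T_\delta=n^{1+2\delta}$. Step 1 alone solves the testing problem.

For $\delta>1/2$, build the adjacency matrices, compute all profiles, and test all $n^2$ pairs. By Theorem 3.1 this solves both problems in time $n^{2+o(1)}L^2=n^{3+1/(1-\delta)+o(1)}$. ∎

## References

[1] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. NeurIPS 2019.

[2] J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

[3] D. Cullina, N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

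[4] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.

[5] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. Math. Oper. Res.; arXiv:2306.00266.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20, 1992.

[7] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Structures Algorithms 47, 2015.

[8] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675.

[9] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[10] S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. Israel J. Math. 142, 2004.

[11] Y. Li, A. Razborov, B. Rossman. On the AC⁰ complexity of subgraph isomorphism. SIAM J. Comput. 46, 2017.

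[12] C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. arXiv:2110.05000.

[13] C. Mao, Y. Wu, J. Xu, S. H. Yu. Testing network correlation efficiently via counting trees. arXiv:2110.11816.

[14] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

[15] E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.

[16] P. Pedarsani, M. Grossglauser. On the privacy of anonymized networks. KDD 2011.

[17] G. Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380.

[18] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. J. Graph Theory 10, 1986.

[19] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput. 82, 1989.

# Supplementary Material

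## A Random graph estimates

**Lemma A.1.** *Let $K$ be a graph with $v=O(k)$ vertices. Fix the images of a set $J_0\subseteq V(K)$, and let $N$ count the copies of $K$ in $G_\cup$ extending this choice. Put*
$$\Psi=\max_{J_0\subseteq J\subseteq V(K)}n^{v-|J|}(2p)^{e(K)-e(K[J])}.$$
*Then $\mathbb EN^g\le(n^{o(1)}\Psi)^g$ for all integers $1\le g\le\log^2n$, and $N\le n^{o(1)}\Psi$ w.o.p.*

*Proof.* Expand $\mathbb EN^g$ as a sum over $g$ maps, chosen one at a time. For the next map, let $J$ consist of $J_0$ and the vertices sent into earlier images. Given $J$, there are at most $(gv)^{|J|}n^{v-|J|}$ choices, and all edges outside $K[J]$ go to new pairs. So each map contributes a factor of at most $(2gv)^v\Psi$. This is $n^{o(1)}\Psi$, since $k\log\log n=o(\log n)$. For the tail bound, apply Markov's inequality with $g=\lfloor\log^2n\rfloor$. ∎

**Lemma A.2.** *Fix a set $F$ of at most $\log n$ pairs. The following hold w.o.p.*

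*(a) $G_\cup$ has maximum degree at most $3d$.*

*(b) For $\ell\le2h+2$, any two vertices are joined in $G_\cup$ by at most $n^{o(1)}\max(1,d^\ell/n)$ paths of length $\ell$.*

*(c) For $x\ne y$ and $1\le j\le h$, at most $d^jn^{-\eta+o(1)}$ vertices are within $G_\cup$-distance $j$ of both $x$ and $y$.*

*(d) Under $\mathcal D_{\rm struct}$, for $0\le j\le h$, every vertex has $(1+o(1))(\gamma^2d)^j$ vertices at distance exactly $j$ in $G_\cap-F$.*

*Proof.* Part (a) is a Chernoff bound.

For (b), apply Lemma A.1 to a path with both ends fixed. Each gap of $\ell'\ge2$ edges between consecutive vertices of $J$ contributes $(2d)^{\ell'}/n$. Hence $\Psi\le\max(1,(2d)^\ell/n)$.

For (c), only $O(d^{j-1})$ vertices are at distance less than $j$ from $x$ or from $y$. Let $z$ be at distance exactly $j$ from both. Shortest paths from $x$ and $y$ to $z$ first meet at some common distance $i\in[1,j]$ from $x$ and $y$. So $z$ is at distance $j-i$ from the midpoint of an $x$–$y$ path of length $2i$. By (a) and (b), the number of such $z$ is at most
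$$n^{o(1)}\sum_{i=1}^j\max(1,d^{2i}/n)\,d^{j-i}\le n^{o(1)}d^j\max(1/d,\;d^h/n)=d^jn^{-\eta+o(1)}.$$

For (d), expose a breadth-first search level by level. Suppose level $j-1$ has size $A=(1+o(1))(\gamma^2d)^{j-1}$. Then $pA=O(n^{-\eta})$. Each of the $n-o(n)$ unreached vertices not incident to $F$ joins the next level independently, with probability $(1+o(1))\gamma^2pA$. At most $2\log n$ vertices are incident to $F$. A Chernoff bound completes the induction. ∎

If we condition on the types of the pairs in $F$, then (d) still holds w.o.p., and (a)–(c) hold w.o.p. for $G_\cup-F$.

## B Proof of Theorem 2.1

For $J\subseteq V(H)\setminus\{o\}$, let $e(J)$ be the number of edges spanned by $J\cup\{o\}$. Define the weight $\mu(J)=n^{|J|}p_*^{e(J)}$.

**Lemma B.1.** *Every $J$ has $\mu(J)\ge1$. If $J=V(H_j)\setminus\{o\}$, then $\mu(J)\le L$.*

*Proof.* Let $f_i$ be the fractional part of $(i-1)\beta$. Then $f_1=0$ and $\ell_i+1-\beta=f_i-f_{i+1}$.

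Suppose $\delta\le1/2$. The graph $H-o$ is a path, and $\mu$ is multiplicative over the maximal segments of $J$ on this path. A segment with no terminal has weight at least $n$. The segment from $t_i$ to $t_j$ has weight
$$d_*\prod_{a=i}^{j-1}n^{\ell_a}p_*^{\ell_a+1}=d_*\prod_{a=i}^{j-1}d_*^{\ell_a+1-\beta}=d_*^{1+f_i-f_j}.$$
This is at least $1$, and it is at most $d$ when $i=1$. Extending a segment by a non-terminal multiplies its weight by $d_*\ge1$. This covers all segments.

Suppose $\delta>1/2$. Each terminal in $J$ contributes $\beta-1-c$ to $\log_{1/p_*}\mu(J)$, where $c$ is its number of earlier neighbors in $J$. Consider a maximal run $t_i,\dots,t_j$ of consecutive terminals in $J$. The terminals after $t_i$ contribute at least $f_j-f_i$ in total. If $i=1$, then $t_i$ contributes $\beta-1$. If $i>1$, then its neighbor $t_{i-1}$ is absent, so it contributes at least $\beta-\ell_{i-1}=1+f_i-f_{i-1}$. In both cases the total of the run is positive.

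For a prefix, the total is at most
$$\beta-1+f_j+\sum_{a\ge1}\max(\lfloor\beta\rfloor-a,0)\le\beta(\beta+1)/2.$$
Hence its weight is at most $n^{(\beta+1)/2}\le L$. ∎

Write $v=|V(H)|$.

*Existence.* Let $N$ count the copies of $H$ in $G_\cap$ with a given root. Janson's inequality [9, Chapter 2] gives $\Pr[N=0]\le\exp(-(\mathbb EN)^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of such copies that share an edge, including identical pairs.

We have $n^{|J|}(\gamma^2p)^{e(J)}\ge\Lambda^{|J|}$ for every $J$. When $e(J)\ge|J|$ this follows from Lemma B.1, and otherwise from $\gamma^2d\ge\Lambda$. Classify pairs of copies by the set $J$ of non-root vertices that the second copy sends into the image of the first. This gives
$$\frac{\bar\Delta}{(\mathbb EN)^2}\le2\sum_{J\ne\emptyset}\frac{v^{|J|}}{n^{|J|}(\gamma^2p)^{e(J)}}\le2\big((1+v/\Lambda)^v-1\big)=O(\log^{-2}n).$$
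So $N>0$ w.o.p., simultaneously for all roots.

*Scarcity.* Apply Lemma A.1 to $H_j$ with its root fixed. By Lemma B.1, $\Psi\le(2p/p_*)^{e(H)}L=Ln^{o(1)}$. The case $g=2$, together with Cauchy–Schwarz over the roots, gives the second moment bound.

*Separation.* A violating vertex has $O(1)$ incident edges that belong to the copy. So it sends at least $\sqrt k/2$ further edges into the image. The expected number of violations is at most $n^{O(1)}(2pv)^{\sqrt k/2}=n^{-\omega(1)}$. ∎

## C Proof of Theorem 3.1

Fix injections $\phi_0,\phi_1:V(H)\to[n]$. Let $W_b$ and $F_b$ be the images of the vertices and edges of $H$ under $\phi_b$. Put $W=W_0\cup W_1$ and $F=F_0\cup F_1$.

**Lemma C.1.** *Condition on any possible types of the pairs in $F$ for which $F_0\subseteq G_0$ and $F_1\subseteq G_1$. Let $X=\langle Z^0(\phi_0),Z^1(\phi_1)\rangle$.*

*(i) Under $\mathcal D_{\rm struct}$, if $\phi_0=\phi_1$, then $X\ge\sigma k^2/2$ w.o.p.*

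*(ii) Under either distribution, if each $\phi_b$ maps at most $\sqrt k$ terminals into $W_{1-b}$, then $X<\sigma k^2/2$ w.o.p.*

*Proof.* A superscript $b$ marks the objects defined from $\phi_b$ in $G_b$.

**Concentration.** Run the $4k$ breadth-first searches that define the balls. The search from $\phi_b(t_i)$ *opens* the vertices at distance less than $\rho_i$ from its source. Whenever a vertex is opened, reveal the types of all pairs containing it. Let $\mathcal F$ be the information revealed, including the types on $F$. It determines all the sets $S_i^b$. Given $\mathcal F$, the unrevealed types are i.i.d. with their original law.

For each $b$, the sets $P^b_{ij}$ are disjoint. Hence each unrevealed type influences at most two of the terms $Z^0_{ij}Z^1_{ij}$. Finner's inequality [6] states that $\mathbb E\prod f_a\le\prod(\mathbb Ef_a^2)^{1/2}$ for nonnegative functions $f_a$ of independent variables, if each variable influences at most two of the functions. Our terms lie in $[-M^2,M^2]$, so this inequality and Hoeffding's lemma give
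$$\mathbb E\big[e^{\theta(X-\mathbb E[X\mid\mathcal F])}\mid\mathcal F\big]\le e^{\theta^2k^2M^4}\qquad(\theta\in\mathbb R).$$
Therefore
$$\Pr\big[|X-\mathbb E[X\mid\mathcal F]|\ge\sigma k^2/4\big]\le2\exp\Big(-\frac{\sigma^2k^2}{64M^4}\Big)\le2e^{-(\log n)^{1.02}/64}.\tag{1}$$
It remains to estimate the conditional mean.

**Most terminals are well separated.** Call $x\in W$ *dirty* if $G_\cup-F$ contains a non-backtracking walk of length between $1$ and $h$ from $x$ to a vertex of $W$, possibly $x$ itself. Otherwise call $x$ *clean*. We claim that w.o.p. at most $\sqrt k$ vertices are dirty.

Start with the edgeless graph $Q$ on $W$. While some dirty $x$ is isolated in $Q$, follow its walk until it first reaches a vertex of $Q$ or repeats a vertex, and add this piece to $Q$. A piece of length $\ell\le h$ adds $\ell$ new edges and $\ell-1$ new vertices, and it touches at most two vertices of $W$. If more than $\sqrt k$ vertices are dirty, we can thus add $g=\lfloor\sqrt k/2\rfloor$ pieces. The two ends of each piece can be chosen in $O(k^2)$ ways. So the probability of this event is at most
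$$\Big(O(k^2)\sum_{\ell=1}^hn^{\ell-1}(2p)^\ell\Big)^g=n^{-(\eta-o(1))g}=n^{-\omega(1)},$$
which proves the claim.

Concatenating two paths and cancelling backtracking steps gives the following fact.

> (∗) Let $x$ be clean and $x'\in W$. If a vertex is joined to $x$ and to $x'$ by paths in $G_\cup-F$ of total length at most $h$, then $x'=x$ and the two paths coincide.

Call an index $i$ *good* if, for both $b$, the vertex $\phi_b(t_i)$ is clean and, in case (ii), lies outside $W_{1-b}$. W.o.p. all but $4\sqrt k$ indices are good.

If $i$ is good, then every path of length at most $h$ from $\phi_b(t_i)$ in $G_b-F_b$ avoids $F$ and has no further vertex in $W$. Indeed, its first edge is not in $F$. By cleanliness its next vertex is outside $W$, so its next edge is not in $F$, and so on.

From now on, assume also the conclusions of Lemma A.2 for the graphs with $F$ removed. Let $i\le k<j$ be good.

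**No pair of $P^b_{ij}$ has been revealed.** None of these pairs is in $F$, because $r\ge1$ and so $S^b_i\cap W=\emptyset$.

Suppose that some $z\in S^b_a$, with $a\in\{i,j\}$, was opened by the search from $\phi_{b'}(t_{a'})$. That search reaches $z$ by a path of length less than $\rho_{a'}\le r$. The final segment of this path, starting at its last vertex in $W$, avoids $F$. Since $\rho_a+r-1\le h$, fact (∗) shows that this segment starts at $\phi_b(t_a)$ and has length $\rho_a$.

Thus $\rho_a<\rho_{a'}\le\rho_a+1$, and the segment is the whole path. It follows that $\phi_{b'}(t_{a'})=\phi_b(t_a)$ with $a'\ne a$. This contradicts injectivity or goodness.

**The conditional mean.** Given $\mathcal F$, the variable $\sqrt\lambda\,Y^b_{ij}$ is therefore a centered binomial, with variance at most $(3d)^hp=O(\lambda)$. Since $\lambda\ge1$, Bernstein's inequality gives $\Pr[|Y^b_{ij}|>x\mid\mathcal F]\le2e^{-\Omega(x)}$ for $x\ge1$. By Cauchy–Schwarz,
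$$\mathbb E[Z^0_{ij}Z^1_{ij}\mid\mathcal F]=\mathbb E[Y^0_{ij}Y^1_{ij}\mid\mathcal F]\pm e^{-\Omega(M)},$$
and the error is $o(\sigma)$.

In case (ii), the sets $P^0_{ij}$ and $P^1_{ij}$ are disjoint. Otherwise some vertex of $S^0_j$ would lie in $S^1_i\cup S^1_j$, contradicting (∗) because $s+r=h$. So $\mathbb E[Y^0_{ij}Y^1_{ij}\mid\mathcal F]=0$.

In case (i), let $a\in\{i,j\}$. By Lemma A.2(d), there are $(1+o(1))(\gamma^2d)^{\rho_a}$ vertices at distance exactly $\rho_a$ from $\phi_0(t_a)$ in $G_\cap-F$. By (∗), they are at the same distance in $G_0-F$ and in $G_1-F$. For $a=j$, none of them lies in another terminal's ball, again by (∗). For $a=i$, at most $2kd^rn^{-\eta+o(1)}$ of them do, by Lemma A.2(c). Hence $|P^0_{ij}\cap P^1_{ij}|\ge(1-o(1))(\gamma^2d)^h$. The two indicators of one pair have covariance $\gamma^2p(1-p)$, so
$$\mathbb E[Y^0_{ij}Y^1_{ij}\mid\mathcal F]=\frac{|P^0_{ij}\cap P^1_{ij}|\,\gamma^2p(1-p)}{\lambda}\ge(1-o(1))\sigma .$$

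The terms with an index that is not good contribute at most $4k^{3/2}M^2=o(\sigma k^2)$ in absolute value. Thus, w.o.p., $\mathbb E[X\mid\mathcal F]$ is at least $(1-o(1))\sigma k^2$ in case (i), and is $o(\sigma k^2)$ in case (ii).

Note that we have not conditioned on cleanliness. We used it only to show that certain $\mathcal F$-measurable properties of the sets $P^b_{ij}$ hold w.o.p. The lemma now follows from (1). ∎

**Correctness of VERTEXTEST.** By Theorem 2.1, the expected number of pairs consisting of a copy in $G_0$ and a copy in $G_1$ is $n^{O(1)}$. Sum the failure probabilities in Lemma C.1 over all pairs of injections, each weighted by the probability that both are copies. The sum is $n^{-\omega(1)}$. So w.o.p. the conclusion of the lemma holds for every pair of copies satisfying (i) or (ii).

Under $\mathcal D_{\rm struct}$, existence and (i) show that every pair $(u,u)$ is accepted. Now let $u\ne w$, and take copies rooted at $u$ and $w$. The terminals of each copy are neighbors of its root, so separation gives the hypothesis of (ii). Hence $(u,w)$ is rejected, under either distribution.

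Under $\mathcal D_{\rm null}$, the acceptance probability does not depend on $(u,w)$, since relabeling $G_1$ preserves the distribution. So the pairs with $u=w$ are also rejected w.o.p.

**Running time.** The comparison time follows from scarcity. One signature takes time $d^{s+1+o(1)}$: grow the balls, whose radii are at most $s+1$, and scan the arrays of the vertices in $S_j$ for $j>k$. It remains to list the copies rooted at a vertex $u$.

If $\delta>1/2$, extend each copy of each prefix by trying all $n$ vertices. By scarcity this takes time $Ln^{1+o(1)}$.

If $\delta\le1/2$, then $\beta$ tends to $1/\delta$ from above. So each length $\ell=\ell_i$ satisfies $\ell\le\lfloor1/\delta\rfloor\le h+1$ and $d^\ell\le n$. List the paths from $u$ of lengths $\lceil\ell/2\rceil+1\le s+2$ and $\lfloor\ell/2\rfloor+1$, and sort them by endpoint. By Lemma A.2(a) and (b), the number of pairs with a common endpoint is at most
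$$n^{o(1)}\max(d^{s+2},\,d^{\ell+2}/n)=d^{s+2+o(1)}.$$
Checking these pairs lists all cycles of length $\ell+2$ through $u$. Equivalently, it lists all paths of length $\ell$ that avoid $u$ and join two of its neighbors.

By Lemma A.2(b), each neighbor of $u$ starts at most $d^{1+o(1)}$ such paths. Each prefix has at most $d^{1+o(1)}$ copies. So we can extend the prefixes one terminal at a time, in total time $d^{2+o(1)}$. ∎

## D Proofs of Lemmas 3.2, 4.1 and 4.2

*Proof of Lemma 3.2.* By Theorem 3.1, we need only bound the running time and show that, under $\mathcal D_{\rm struct}$, some vertex is a candidate in both graphs.

Let $\delta<1/5$. Let $N$ be the number of 4-cycles in $G_\cap$, and let $N'$ be the number of ordered pairs of distinct 4-cycles that share a vertex. We have $\mathbb EN=(1-o(1))(\gamma^2d)^4/8$. The union of such a pair has at most eight edges, and more edges than vertices. Hence $\mathbb EN'=O(d^8/n)=o(\mathbb EN)$. Also $\operatorname{Var}N\le\mathbb EN+\mathbb EN'$.

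By the Chebyshev and Markov inequalities, with probability $1-o(1)$ at least $4(N-N')\ge(\gamma^2d)^4/3$ vertices lie on 4-cycles of $G_\cap$. Each is sampled in both graphs with probability $\kappa^2/(\gamma^2d)^4$, independently of the others. All are missed with probability at most $e^{-\kappa^2/3}$.

A vertex lies on a 4-cycle exactly when two of the length-two paths from it have the same endpoint. This can be checked in time $O(d^2)$, using one time-stamped table of size $n$. So finding the candidates costs $O(\kappa\gamma^{-4}n)$. Each graph has $O(d^4)$ 4-cycles in expectation, so with probability $1-o(1)$ there are at most $d^{2+o(1)}$ candidates. Their profiles cost $d^{s+4+o(1)}$. The comparisons cost $d^{6+o(1)}$, which is no larger because $s\ge2$.

Now let $1/5\le\delta\le1/2$. The candidate sets are disjoint with probability $(1-\kappa^2/n)^n\le e^{-\kappa^2}$. The time is $n^{o(1)}(\sqrt n\,d^{s+2}+nd^2)=n^{1+o(1)}d^2$, since $d^s\le\sqrt n$. ∎

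*Proof of Lemma 4.1.* Each step uses $O(d)$ tests, which gives the running time. When VERTEXTEST is correct on all pairs, the walk crosses each edge of $G_\cap$ at its current vertex with probability $1/\lceil6d\rceil$. This chain is symmetric. By Lemma A.2(a), it stays in place with probability at least $1/2$.

A set $A$ with $|A|\le n/2$ has fewer than $\gamma^2d|A|/4$ outgoing edges in $G_\cap$ with probability at most $e^{-\gamma^2d|A|/16}$. By a union bound, w.o.p. the conductance of the chain is $\Phi\ge\gamma^2/25$.

For a lazy symmetric chain, every $t$-step transition probability is within $(1-\Phi^2/2)^t$ of $1/n$ [19]. For $t=\lceil\log^2n\rceil$, this bound is $n^{-\omega(1)}$. ∎

*Proof of Lemma 4.2.* Fix graphs satisfying Lemma A.2 with $F=\emptyset$. A round consists of $2m$ searches, each of cost $O(d^h)$, and a radix sort of at most $2n$ labels of size $\tau$. It takes time $O(n)$.

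If $u\ne w$ are matched in a round, then $\tau$ of the seeds are within $G_\cup$-distance $h$ of both. By Lemma A.2(c), this has probability at most
$$\big(m\,d^hn^{-\eta+o(1)}/n\big)^\tau\le n^{-4+o(1)}.$$
A union bound over the pairs and the $R=n^{o(1)}$ rounds excludes false matches.

A vertex $u$ is matched to its partner if $\tau$ seeds lie within $G_\cap$-distance $h$ of $u$ and all other seeds lie beyond $G_\cup$-distance $h$. By Lemma A.2(a) and (d), in each round this has probability at least
$$\binom m\tau\Big(\frac{(\gamma^2d)^h}{2n}\Big)^\tau\big(1-O(n^{-\eta})\big)^m=\Omega(\gamma^{2h\tau}).$$
For large $C_0$, the vertex $u$ is missed in all $R$ rounds with probability at most $n^{-2}$. A union bound over $u$ finishes the proof. ∎

## E Proof of Theorem 1.3

Let $T=\frac\delta{40}n\log n$ and $a=\lceil d^{1/4}\rceil$. We may assume that the algorithm is deterministic. We may also assume that it reads each array from left to right. Indeed, given the graphs, $\pi$ and the cells read so far, the unread cells of an array are exchangeable.

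An *instance* consists of $\pi$ and all the arrays. As before, we use $\pi$ to identify the two vertex sets. Let $c_x$ be the larger of the numbers of cells read in the two arrays of $x$, and call $x$ *heavy* if $c_x>a$. Call an edge of $G_b$ *early* if it occupies one of the first $a$ cells at either endpoint. Call a vertex $v$ *quiet* if

- $v$ is not heavy;
- $v$ is not in the first $c_x$ cells of either array of any heavy $x$;
- no pair containing $v$ is an early edge of both graphs.

**There are many quiet vertices.** Generate the orderings by giving each triple $(b,x,v)$ an independent uniform priority $\xi_b(x,v)\in[0,1]$, and sorting the array of $x$ in $G_b$ by priority. By Chernoff bounds, w.o.p. all degrees are at most $3d$ and, for every $c\ge a$, the first $c$ cells of every array have priorities at most $2c/(\gamma d)$. Indeed, when this threshold is at most $1$, the number of entries below it is distributed as $\mathrm{Bin}(n-1,2c/n)$.

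Fix a set $U$ and integers $a<c_x\le3d$, for $x\in U$, with sum at most $T$. Then $|U|\le T/a$, so there are $\exp(O(nd^{-1/4}\log^2n))$ such choices. For $v\notin U$, consider the event that no $x\in U$ and $b\in\{0,1\}$ satisfy both $xv\in G_b$ and $\xi_b(x,v)\le2c_x/(\gamma d)$. These events are independent over $v$, and each has probability at least
$$\prod_{x\in U}(1-4c_x/n)\ge e^{-5T/n}=d^{-1/8}.$$
So at least $nd^{-1/8}/2$ of them hold, except with probability $\exp(-\Omega(nd^{-1/8}))$. By a union bound, this is true for all choices at once, and in particular for the heavy vertices and read counts produced by the algorithm. The resulting vertices satisfy the first two conditions.

A pair that is early in both graphs lies in $G_\cap$ and has, in each graph, a priority at most $2a/(\gamma d)$. The expected number of pairs with these properties is at most
$$n^2\gamma^2p\,\Big(\frac{4a}{\gamma d}\Big)^2=O(nd^{-1/2}).$$
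By Markov's inequality, with probability $1-o(1)$ there are at least $nd^{-1/8}/3$ quiet vertices.

**Twins.** For a quiet vertex $v$, define
$$A_1(v)=\{x: vx\text{ is a non-early edge of }G_1\},$$
$$A_0(v)=\{x: vx\in G_0\text{ and }vx\text{ is an early edge of }G_1\}.$$
By quietness, if $x\in A_b(v)$, then the edge $vx$ of $G_b$ is not early and neither of its two cells has been read.

Call two quiet vertices $v,v'$ *twins* if their $G_\cup$-distance is at least $3$ and $|A_b(v)|=|A_b(v')|$ for both $b$. These sizes divide the quiet vertices into $O(d^2)$ classes. The largest class has $\Omega(nd^{-17/8})$ vertices, which is $\omega(d^2)$ because $\delta<1/5$. Each vertex has $O(d^2)$ vertices within distance $2$. So with probability $1-o(1)$ there are at least $d$ pairs of twins.

**Switching.** Given twins $v,v'$, form a new instance as follows. In each $G_b$, exchange the entries $A_b(v)$ and $A_b(v')$ between the arrays of $v$ and $v'$, in order. Update the name $v$ or $v'$ in the corresponding cells at the other endpoints. Finally, replace $\pi$ by $\pi\circ(v\,v')$.

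No degree changes, and no cell that was read changes. So the algorithm gives the same output on both instances.

The two instances also have the same probability. To see this, let $x$ be a $G_\cup$-neighbor of $v$, so that $v'x$ is in neither graph. Compute the new types using the new permutation. If $vx$ was an early edge of $G_1$, the types of $vx$ and $v'x$ are exchanged. Otherwise both are unchanged. The same holds for the neighbors of $v'$, and all other types are unchanged. So the number of pairs of each type is preserved. The probability of the orderings is preserved too, as it depends only on the degrees.

Suppose the algorithm was correct on the original instance. Then the new instance determines both the original instance and the twins. Indeed, the algorithm's output is the old permutation, and comparing it with the new permutation gives $\{v,v'\}$. The early edges have not changed. In $G_1$, the exchanged entries are the non-early neighbors of $v$ and $v'$. In $G_0$, they are the neighbors of each twin that are early $G_1$-neighbors of the other. So the switch can be undone.

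Switching is therefore a probability-preserving injection from pairs (successful instance, pair of twins) to instances. Hence
$$d\cdot\Pr[\text{the algorithm succeeds and there are at least }d\text{ pairs of twins}]\le1 .$$
The success probability is at most $1/d+o(1)=o(1)$. ∎
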